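\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\xhdr}[1]{\vspace{1.2mm}\noindent{{\bf #1.}}}
\newcommand{\memorize}{\textsc{Memorize}}
\newcommand{\retain}{\textsc{Retain}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\uM}{u_{\mathrm M}}

\title{The Optimal Reviewing Intensity for Spaced Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spaced repetition systems choose when a learner reviews each item, weighing the risk of forgetting against the effort of reviewing. Which schedule strikes this balance best? Tabibian et al.\ posed the question as a control problem with quadratic loss and stated that the optimal reviewing intensity is proportional to the probability of forgetting, a rule known as \memorize. We show that this rule is not optimal for any time window and any nonnegative terminal penalty, and we solve the problem for a class of forgetting curves that contains both of theirs. On an infinite window, the optimal intensity is determined by a linear differential equation and a scalar recursion. For exponential forgetting, it is the \memorize{} intensity plus an explicit positive ratio of Kummer functions. On a finite window, the optimal intensity converges to this one at a polynomial rate in the remaining time. The difference is large: if failed recalls weaken memory, the cost of \memorize{} grows linearly with the window, whereas the optimal cost stays bounded.
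\end{abstract}

\section{Introduction}
Memories fade with time and are strengthened by review~\cite{ebbinghaus}. Flashcard software uses this fact by fitting a memory model to review logs~\cite{settles} and scheduling reviews from its predictions. Early mathematical treatments of the scheduling step used spacing constraints~\cite{novikoff} and queueing networks~\cite{reddy}.

The work closest to ours is by Tabibian et al.~\cite{tabibian17,tabibian19}. They let reviews arrive with a controlled intensity $u$ and minimize the expected integral of $\frac12(1-m)^2+\frac q2u^2$, where $m$ is the recall probability, plus a terminal penalty. Their main theorem states that, for exponential and power-law forgetting, the minimizer is
\[
\uM=q^{-1/2}(1-m).
\]
The proof takes a pointwise limit of auxiliary losses, and this limit does not preserve the objective. We know of no later work that corrects the statement or finds the minimizer.

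In this paper, we find it. Written in terms of the square root of the survival function of the next review, the problem between two reviews is quadratic. This leads to the following results.
\begin{itemize}
\item We determine the unique optimal intensity $u^*$ on an infinite window, in closed form for exponential forgetting up to one scalar recursion (Theorem~\ref{thm:main}). It is also exactly optimal on every finite window if the penalty is the cost of retaining the item afterwards. It exceeds $\uM$ in every state.
\item For a broad class of penalties, including zero, the finite-window problem has a unique optimal intensity. This intensity converges to $u^*$, and the excess cost of $u^*$ vanishes, at a polynomial rate (Theorem~\ref{thm:finite}).
\item We characterize the penalties for which $\uM$ is optimal: they must pay a reward of $\sqrt q$ for every failed recall. If failed recalls weaken memory, then $\uM$, like every bounded intensity, loses an unbounded factor on long windows (Theorem~\ref{thm:memorize}).
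\end{itemize}
The solution gives an online algorithm, \retain, whose error decays geometrically in its lookahead depth (Algorithm~\ref{alg}).

\xhdr{Further related work}
Upadhyay et al.\ learned reviewing intensities by reinforcement learning~\cite{upadhyay18}, and later applied the limiting argument of~\cite{tabibian17} to the selection of items within a session~\cite{upadhyay20}. Hunziker et al.~\cite{hunziker} proved approximation guarantees for a greedy schedule in a discrete-time model. Ye et al.~\cite{ye} and Schill~\cite{schill} compute review intervals by numerical dynamic programming, for other memory models and objectives. De Bruyne and Mori~\cite{debruyne} derived the dynamic programming equation for resetting a diffusion at quadratic cost.

Several of our tools are classical. We use martingale methods for intensity control~\cite{bremaud}, the reduction of a piecewise deterministic process to its jump chain~\cite{davis}, value iteration from zero for nonnegative costs~\cite{strauch}, and drift conditions~\cite{meyn}. The linearization of Riccati equations is also classical, and Schr\"odinger operators arise in a similar way in the control of diffusions~\cite{claeys}. For exponential forgetting our linear equation has a Morse potential, whose reduction to Kummer's equation is well known~\cite{derezinski}. Theorem~\ref{thm:finite} is a turnpike result~\cite{faulwasser}, and its proof is in the spirit of relaxed dynamic programming~\cite{grune}.

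\section{Problem Formulation}
In this section, we recall the model of~\cite{tabibian17}, with a general forgetting curve, and state the control problem.

\xhdr{Modeling human memory}
The state of an item is $x=(s,n)$, where the age $s\ge0$ is the time since the last review and $n>0$ is the forgetting rate. The probabilities of recalling and of forgetting the item are
\[
m(s,n)=e^{-nH(s)},\qquad f(s,n)=1-m(s,n).
\]
We assume that $H\in C^1[0,\infty)$, $H(0)=0$, $H(\infty)=\infty$ and $0<H'\le\omega$ for some constant $\omega$. The exponential model is $H(s)=s$ and the power-law model is $H(s)=\log(1+\omega s)$. The pairs $(s,n)$ and $(m,n)$ determine each other. Primes denote derivatives in the age, so $f'=nH'm$.

\xhdr{Modeling spaced repetition}
Fix $0<\alpha<1$ and $\beta\ge0$, and put $a=1-\alpha$ and $b=1+\beta$. Between reviews, the age grows at unit speed. A review succeeds with probability $m$ and moves the state to $(0,an)$. Otherwise it is a \emph{lapse} and moves the state to $(0,bn)$. We write $X(t)$ for the state, $x_0=(s_0,n_0)$ for its initial value, $N(t)$ and $F(t)$ for the numbers of reviews and lapses, and $\tau_k$ for the time of the $k$-th review.

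A \emph{schedule} is a predictable process $u\ge0$ with $\EE\int_0^tu^2<\infty$ for finite $t$, such that successes and lapses have intensities $um$ and $uf$. The filtration may be larger than the history of the item. Since $\EE N(t)=\EE\int_0^tu$, reviews do not accumulate. We identify schedules that agree almost everywhere in time, almost surely.

\xhdr{The spaced repetition problem}
Given $q>0$, a window $(0,T]$ and a real-valued Borel penalty $\phi$, the problem is to minimize
\begin{equation}\label{eq:problem}
\Cc_T^\phi(u)=\EE\Big[\phi(X(T))+\int_0^T\ell\,dt\Big],\qquad \ell=\tfrac12f^2+\tfrac q2u^2 .
\end{equation}
On the infinite window, the cost is $\Cc_\infty(u)=\EE\int_0^\infty\ell\,dt$, with no discounting. Since $\ell=\sqrt q\,uf+\frac q2(u-\uM)^2$ and $uf$ is the intensity of $F$, we have the following identity.

\begin{proposition}\label{pro:square}
For every schedule under which $\phi(X(T))$ is integrable,
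\[
\Cc_T^\phi(u)=\EE\big[\phi(X(T))+\sqrt q\,F(T)\big]+\frac q2\,\EE\int_0^T(u-\uM)^2dt .
\]
\end{proposition}

Thus \memorize{} minimizes the second term only. The first term also depends on the schedule.

\section{The \retain{} Algorithm}
In this section, we first solve the problem between two reviews. We then chain these solutions for one item, treat finite windows, and pass to several items.

\xhdr{Optimizing one interval}
Fix a state $(s,n)$. Write the survival function of the age at the next review as $z^2$. Here $z$ ranges over the set $\mathcal Z_s$ of absolutely continuous nonincreasing functions on $[s,\infty)$ with $z(s)=1$ and $z(\infty)=0$. The intensity is $-2z'/z$. Hence the expected loss until the next review and the probability that it is a lapse are
\begin{equation}\label{eq:Api}
A(z)=\int_s^\infty\big(2qz'^2+\tfrac12f^2z^2\big),\qquad
\pi(z)=-\int_s^\infty f\,(z^2)'=f(s,n)+\int_s^\infty f'z^2 .
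\end{equation}
Both are quadratic in $z$. If a lapse costs $\Delta$ more than a success, the best interval is given by the next lemma (proven in Appendix~\ref{app:interval}).

\begin{lemma}\label{lem:interval}
For $n>0$ and $\Delta\ge0$, the equation
\begin{equation}\label{eq:linear}
4q\,y''=(f^2+2\Delta f')\,y,\qquad y(0)=1,
\end{equation}
has exactly one bounded solution on $[0,\infty)$. It is positive and decreases to $0$. The function $U(s;n,\Delta)=-2y'(s)/y(s)$ satisfies $U>q^{-1/2}f$, and
\[
\min_{z\in\mathcal Z_s}\{A(z)+\Delta\pi(z)\}=qU(s;n,\Delta)+\Delta f(s,n).
\]
The minimum is attained at $z=y/y(s)$.
\end{lemma}

\xhdr{Optimizing for one item}
It remains to find the right $\Delta$. For a nondecreasing function $W\ge0$ of the forgetting rate, put $\Delta_W(n)=W(bn)-W(an)$ and
\begin{align}
J[W](s,n)&=\min_{z\in\mathcal Z_s}\big\{A(z)+(1-\pi(z))W(an)+\pi(z)W(bn)\big\}\label{eq:JW}\\
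&=W(an)+\Delta_W(n)f(s,n)+qU(s;n,\Delta_W(n)).\nonumber
\end{align}
Let $\Tc W=J[W](0,\cdot)$ and $w(n)=\sqrt n+n$. Our main result is the following theorem (proven in Appendix~\ref{app:main}, using the verification lemma of Appendix~\ref{app:verify}).

\begin{theorem}\label{thm:main}
The equation $V=\Tc V$, that is,
\begin{equation}\label{eq:V}
V(n)=V(an)+qU\big(0;n,V(bn)-V(an)\big),
\end{equation}
has exactly one nondecreasing solution $V\ge0$ with $\sup V/w<\infty$. Put $J=J[V]$ and
\[
u^*(s,n)=U(s;n,\Delta_V(n)).
\]
\begin{enumerate}
\item[(a)] The feedback $u^*$ is the unique minimizer of $\Cc_\infty$, and of $\Cc_T^{J}$ for every finite $T$. In each of these problems, every schedule of finite cost has cost
\begin{equation}\label{eq:regret}
J(x_0)+\frac q2\,\EE\int_0^T\big(u(t)-u^*(X(t))\big)^2dt .
\end{equation}
Moreover, $u^*>\uM$ in every state.
\item[(b)] In the exponential model, with $\nu=\sqrt q\,n$ and $\kappa=\frac12\big(1+\Delta_V(n)/\sqrt q\big)$,
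\begin{equation}\label{eq:kummer}
u^*=\frac{1-m}{\sqrt q}+\frac{2\kappa\,n\,m}{1+\nu}\cdot
\frac{M(\kappa+1,\,2+1/\nu,\,m/\nu)}{M(\kappa,\,1+1/\nu,\,m/\nu)},
\end{equation}
where $M(\kappa,\mu,\zeta)=\sum_{j\ge0}\frac{(\kappa)_j}{(\mu)_j}\frac{\zeta^j}{j!}$ is Kummer's function.
\end{enumerate}
\end{theorem}

The \memorize{} intensity is what Eq.~\ref{eq:kummer} gives at $\kappa=0$. That value corresponds to $\Delta=-\sqrt q$, as if a lapse were better than a success.

Equation~\ref{eq:V} can be solved by iteration. Put $\lambda_0=2b\omega/(1-\sqrt a)$ and $B=(q\lambda_0+2\omega^2\lambda_0^{-3})/(1-\sqrt a)$. Algorithm~\ref{alg} replaces $V$ by $\Tc^k(Bw)$ and samples each review time by inverting $y^2$. It has the following guarantee (also proven in Appendix~\ref{app:main}).

\begin{proposition}\label{pro:alg}
For every $x_0$, there are $C<\infty$ and $\rho<1$ such that \retain{} with depth $k$ has cost $\Cc_\infty\le J(x_0)+C\rho^k$. Thus $O(\log^2(1/\varepsilon))$ evaluations of $U$ and one inversion of $y$ per review give an excess cost of at most $\varepsilon$.
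\end{proposition}

\begin{algorithm}[t]
\caption{The \retain{} Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE State $(s,n)$ at time $0$ or just after a review; depth $k$
\ENSURE Age at the next review
\STATE $W_{i,j}\gets B\,w(na^ib^j)$ for all $i,j\ge0$ with $i+j=k+1$
\FOR{$d=k,k-1,\dots,1$ and all $i,j\ge0$ with $i+j=d$}
\STATE $W_{i,j}\gets W_{i+1,j}+qU(0;na^ib^j,W_{i,j+1}-W_{i+1,j})$
\ENDFOR
\STATE $y\gets$ the bounded solution of Eq.~\ref{eq:linear} with $\Delta=W_{0,1}-W_{1,0}$
\STATE Draw $\xi$ uniformly from $(0,1)$
\RETURN the age $r>s$ with $y(r)^2=\xi\,y(s)^2$
\end{algorithmic}
\end{algorithm}

\xhdr{Optimizing over a finite window}
Call a Borel penalty \emph{regular} if
\[
0\le\phi\le C_\phi\,(f^\eta+n^\eta+n)\qquad\text{for some }C_\phi<\infty\text{ and }\eta\in(0,1].
\]
Examples are $0$, $1-m$, $\frac12(1-m)^2$, $n$, and the probability of failing a test at a fixed delay after $T$. The next theorem (proven in Appendix~\ref{app:finite}) shows that $u^*$ governs all of these problems.

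\begin{theorem}\label{thm:finite}
Let $\phi$ be regular. For every finite $T$, the problem in Eq.~\ref{eq:problem} has a unique optimal schedule. It is the feedback
\[
u^\phi(t,s,n)=q^{-1}\big[J^\phi(t,s,n)-mJ^\phi(t,0,an)-fJ^\phi(t,0,bn)\big]_+,
\]
where $J^\phi$ is the optimal cost-to-go. There are $\gamma>0$, depending only on $\alpha,\beta,q,H,\eta$, and constants $C_x$, independent of $t$ and $T$, such that
\begin{align*}
|u^\phi(t,x)-u^*(x)|+|J^\phi(t,x)-J(x)|&\le C_x\,(T-t)^{-\gamma}&&(T-t\ge1),\\
\Cc_T^\phi(u^*)-\min_u\Cc_T^\phi(u)&\le C_{x_0}\,T^{-\gamma}&&(T\ge1).
\end{align*}
\end{theorem}

Existence and uniqueness follow standard lines. The rate is harder, because $J$ is unbounded and a finite-window schedule may give up on an item that has become too difficult.

\xhdr{Optimizing for multiple items}
Let $\mathcal I$ be a finite set of items, each with its own $H_i,\alpha_i,\beta_i,q_i$. Let the loss and the penalty be sums over the items.

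\begin{theorem}\label{thm:multi}
Among all schedules, including those that use the joint history of all items, the unique optimum on the infinite window is $(u_i^*)_{i\in\mathcal I}$. On a finite window with regular penalties it is $(u_i^{\phi_i})_{i\in\mathcal I}$, and the excess cost of $(u_i^*)_{i\in\mathcal I}$ is $O(T^{-\gamma})$ for some $\gamma>0$.
\end{theorem}

Indeed, Theorems~\ref{thm:main} and~\ref{thm:finite} hold in any filtration, so they apply to each summand. Running the one-item feedbacks independently attains all the minima at once.

\section{Comparison with \memorize}
In this section, we quantify what \memorize{} loses and describe how the optimal rule differs from it.

\xhdr{Solution quality}
The following theorem is proven in Appendix~\ref{app:memorize}.

\begin{theorem}\label{thm:memorize}
\begin{enumerate}
\item[(a)] Let $0<T<\infty$ and let $\phi(X(T))$ be integrable under $\uM$. Then $\uM$ minimizes $\Cc_T^\phi$ if and only if $\phi(X(T))+\sqrt q\,F(T)$ is almost surely constant under $\uM$. This never holds if $\phi$ is bounded below on compact sets, in particular if $\phi$ is continuous or nonnegative.
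\item[(b)] Let $\beta>0$ and $\bar u<\infty$. There are $p_0,c,C>0$ such that, under every schedule with $u\le\bar u$, the probability that no review ever succeeds is at least $p_0$, and $\EE\int_0^T\ell\,dt\ge cT-C$ for all $T$. This applies to $\uM$, with $\bar u=q^{-1/2}$.
\item[(c)] Under $u^*$, we have $\EE\int_0^\infty\ell\,dt=J(x_0)<\infty$ and $\EE F(\infty)\le J(x_0)/\sqrt q$. Almost surely, $m(t)\to1$ and $n(t)\to0$.
\end{enumerate}
\end{theorem}

If $\uM$ has cost $+\infty$, it is not optimal either, since $u=0$ has finite cost.

Part (a) also explains the argument in~\cite[Appendices C and D]{tabibian17}. The auxiliary losses there contain a term $h_d$ which, between reviews, equals $-dJ_d/dt$ for
\[
J_d=\sqrt q\Big(c_1\log n+\frac{c_2\log d}{1-d-(1-m)^2}\Big),\qquad c_1=\frac{-1}{\log(b/a)},\quad c_2=\frac{-\log a}{\log(b/a)} .
\]
As $d\downarrow1$, the term $h_d$ tends to $0$ pointwise. However, its integral from one review to the next tends to $-\sqrt q\,c_2$. Adding the change in the implied penalty $\sqrt q\,c_1\log n$, a success contributes $\sqrt q(c_1\log a-c_2)=0$ and a lapse contributes $\sqrt q(c_1\log b-c_2)=-\sqrt q$. The limiting objective therefore contains exactly the reward for lapses that part (a) requires.

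\xhdr{Item difficulty}
For very easy and very difficult items, the solution of Eq.~\ref{eq:V} is explicit to leading order (proven in Appendix~\ref{app:asymptotics}). Below, $I_0$ and $I_1$ are modified Bessel functions.

\begin{proposition}\label{pro:asymptotics}
Consider the exponential model.
\begin{enumerate}
\item[(a)] Let $r_0=2\sqrt2\,\Gamma(3/4)/\Gamma(1/4)$. As $n\to0$,
\[
V(n)\sim\frac{r_0\,q^{3/4}\sqrt n}{1-\sqrt{1-\alpha}},\qquad u^*(0,n)\sim r_0\,q^{-1/4}\sqrt n .
\]
\item[(b)] Let $\beta>0$ and let $\chi>0$ be the unique root of $\frac{2I_1(\chi)}{\chi I_0(\chi)}=\frac{\alpha}{\alpha+\beta}$. As $n\to\infty$ with $m\in(0,1]$ fixed,
\[
V(n)\sim\frac{q\chi^2n}{2(\alpha+\beta)},\qquad
u^*\sim n\,\chi\sqrt m\;\frac{I_1(\chi\sqrt m)}{I_0(\chi\sqrt m)} .
\]
\end{enumerate}
\end{proposition}

So a difficult item should be reviewed at a rate proportional to its forgetting rate, while it can still be recalled. To leading order, this rate does not depend on $q$.

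\section{Conclusions}
We have determined the optimal reviewing intensity for spaced repetition under quadratic loss and shown that \memorize{} can be worse by an unbounded factor. These are statements about the model, and they do not bear on the experimental findings of~\cite{tabibian17,tabibian19,upadhyay20}.

Several questions remain. For a finite window and a general penalty, we obtain the optimum as a monotone limit of solutions of scalar differential equations, not in closed form, and we have not found the best exponent $\gamma$. The rule for difficult items relies on the assumption that a success strengthens memory by the same factor however early it comes. It would be useful to let $\alpha$ and $\beta$ depend on the age, and to test the resulting schedules with learners.

\begin{thebibliography}{99}\small
\bibitem{bremaud} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
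\bibitem{claeys} L.~Claeys, A.~Goldman, Z.~Shen, and N.~He. A Schr\"odinger eigenfunction method for long-horizon stochastic optimal control. arXiv:2603.23173, 2026.
\bibitem{davis} M.~H.~A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.
\bibitem{debruyne} B.~De~Bruyne and F.~Mori. Resetting in stochastic optimal control. arXiv:2112.11416, 2021.
\bibitem{derezinski} J.~Derezi\'nski and M.~Wrochna. Exactly solvable Schr\"odinger operators. arXiv:1009.0541, 2010.
\bibitem{ebbinghaus} H.~Ebbinghaus. \emph{\"Uber das Ged\"achtnis}. Duncker \& Humblot, 1885.
\bibitem{faulwasser} T.~Faulwasser and L.~Gr\"une. Turnpike properties in optimal control: an overview of discrete-time and continuous-time results. arXiv:2011.13670, 2020.
\bibitem{grune} L.~Gr\"une and A.~Rantzer. On the infinite horizon performance of receding horizon controllers. \emph{IEEE Trans. Automat. Control}, 53, 2008.
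\bibitem{hunziker} A.~Hunziker, Y.~Chen, O.~Mac~Aodha, M.~Gomez~Rodriguez, A.~Krause, P.~Perona, Y.~Yue, and A.~Singla. Teaching multiple concepts to a forgetful learner. In \emph{NeurIPS}, 2019.
\bibitem{meyn} S.~Meyn and R.~Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{novikoff} T.~Novikoff, J.~Kleinberg, and S.~Strogatz. Education of a model student. \emph{PNAS}, 109, 2012.
\bibitem{nist} F.~Olver, D.~Lozier, R.~Boisvert, and C.~Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{reddy} S.~Reddy, I.~Labutov, S.~Banerjee, and T.~Joachims. Unbounded human learning: optimal scheduling for spaced repetition. In \emph{KDD}, 2016.
\bibitem{schill} A.~Schill. Interpretable memory models for spaced repetition. arXiv:2610.10548, 2026.
\bibitem{settles} B.~Settles and B.~Meeder. A trainable spaced repetition model for language learning. In \emph{ACL}, 2016.
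\bibitem{strauch} R.~Strauch. Negative dynamic programming. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem{tabibian17} B.~Tabibian, U.~Upadhyay, A.~De, A.~Zarezade, B.~Sch\"olkopf, and M.~Gomez-Rodriguez. Optimizing human learning. arXiv:1712.01856, 2017.
\bibitem{tabibian19} B.~Tabibian, U.~Upadhyay, A.~De, A.~Zarezade, B.~Sch\"olkopf, and M.~Gomez-Rodriguez. Enhancing human learning via spaced repetition optimization. \emph{PNAS}, 116(10):3988--3993, 2019.
\bibitem{upadhyay18} U.~Upadhyay, A.~De, and M.~Gomez-Rodriguez. Deep reinforcement learning of marked temporal point processes. In \emph{NeurIPS}, 2018.
\bibitem{upadhyay20} U.~Upadhyay, G.~Lancashire, C.~Moser, and M.~Gomez-Rodriguez. Large-scale randomized experiment reveals machine learning helps people learn and remember more effectively. arXiv:2010.04430, 2020.
\bibitem{ye} J.~Ye, J.~Su, and Y.~Cao. A stochastic shortest path algorithm for optimizing spaced repetition scheduling. In \emph{KDD}, 2022.
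\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:interval}}\label{app:interval}
\xhdr{Conventions for all appendices}
We take $q=1$. This loses nothing: measuring time in units of $\sqrt q$ replaces $H(s)$ by $H(\sqrt q\,s)$, multiplies intensities by $\sqrt q$ and divides costs by $\sqrt q$. In the exponential model, it amounts to replacing $n$ by $\nu=\sqrt q\,n$. Positive constants $c,C$ depend on $\alpha,\beta,H$ and may change from line to line. If $\beta=0$, the forgetting rate never increases. In that case we restrict to $n\le n_0$, where $n_0$ is arbitrary, and let constants depend on $n_0$. We put $\omega_0=\min_{[0,1]}H'>0$.

\xhdr{The Riccati equation}
The function $Q=\frac12f^2+\Delta f'$ is continuous, bounded and nonnegative, with $\liminf_{s\to\infty}Q\ge\frac12$. Solve
\begin{equation}\label{eq:riccati}
U'=\tfrac12U^2-Q
\end{equation}
backwards from the value $0$ at $s=L$. By comparison, the solution stays in $[0,\sqrt{2\sup Q}]$ and increases with $L$. Its limit $U$ is a bounded nonnegative solution on $[0,\infty)$. Then $y=\exp(-\frac12\int_0^sU)$ is a bounded solution of $2y''=Qy$, which is Eq.~\ref{eq:linear}. It is the only one: a nonzero difference of two solutions is, up to sign, convex with positive initial slope, and hence unbounded.

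By Eq.~\ref{eq:riccati}, every absolutely continuous $z$ satisfies
\[
2z'^2+Qz^2+(Uz^2)'=\tfrac12(2z'+Uz)^2 .
\]
For $z=y$ the right side vanishes, so $\int Qy^2\le U(0)$ and $y(\infty)=0$. Integrating over $[s,\infty)$ now gives
\begin{equation}\label{eq:var}
U(s)=\min_{z\in\mathcal Z_s}\int_s^\infty(2z'^2+Qz^2),
\end{equation}
with the minimum attained at $z=y/y(s)$. By Eq.~\ref{eq:Api}, this is the formula in the lemma. Since $-2fzz'\le2z'^2+\frac12f^2z^2$ and $f$ is strictly increasing,
\begin{equation}\label{eq:piA}
f(s,n)<\pi(z)\le A(z)\qquad(z\in\mathcal Z_s).
\end{equation}
In particular, $U(s)\ge A(y/y(s))>f(s,n)$. \qed

\medskip
We record three consequences. First, $U$ is nondecreasing and $1$-Lipschitz in $\Delta$, because $0\le\int f'z^2\le1$. Second, Eq.~\ref{eq:riccati} gives
\begin{equation}\label{eq:hjbW}
J[W]'+\tfrac12f^2=\tfrac12U^2,\qquad U=J[W]-mW(an)-fW(bn).
\end{equation}
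Third,
\begin{equation}\label{eq:Alower}
A(z)\ge\tfrac14f(1,n)\ge c\,(n\wedge1)\qquad(z\in\mathcal Z_0).
\end{equation}
Indeed, if $z(1)\le\frac12$, then $A(z)\ge\int_0^12z'^2\ge\frac12$. Otherwise $A(z)\ge\pi(z)\ge z(1)^2f(1,n)\ge\frac14f(1,n)$.

\section{Lemma~\ref{lem:verify}}\label{app:verify}
For a function $\Psi(t,s,n)$, let $\Dc\Psi$ be its derivative along the lines $r\mapsto(t+r,s+r,n)$, and let
\[
P\Psi=m\,\Psi(t,0,an)+f\,\Psi(t,0,bn)
\]
be its mean value just after a review. Suppose that $\Psi$ is Borel and absolutely continuous along these lines, and that $\Psi$ and $\Dc\Psi$ are bounded for each fixed $n$. Then
\begin{equation}\label{eq:dynkin}
\Psi(t,X(t))-\int_0^t\big[\Dc\Psi+u\,(P\Psi-\Psi)\big]dr,
\end{equation}
stopped at any $\tau_k$, is a martingale. This is Dynkin's formula. It holds because $n$ takes finitely many values up to $\tau_k$, and the integral of a bounded predictable process against a compensated integrable counting process is a martingale~\cite[Chapter II]{bremaud}.

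The next lemma needs no growth condition in $n$.

\begin{lemma}\label{lem:verify}
Let $T\le\infty$. Let $0=G_0\le G_1\le\cdots$ be Borel functions of $(t,s,n)$ whose limit $G$ is bounded for each fixed $n$. Suppose that they and $G$ are absolutely continuous along the above lines, with
\begin{equation}\label{eq:hjb}
\Dc G_{k+1}+\tfrac12f^2=\tfrac12(G_{k+1}-PG_k)_+^2,\qquad \Dc G+\tfrac12f^2=\tfrac12(G-PG)_+^2 .
\end{equation}
If $T<\infty$, suppose also that $G_k(T,\cdot)=\phi$ for $k\ge1$. Put $p=G-PG$ and $p_\pm=\max(\pm p,0)$. Then every schedule of finite cost has cost
\[
G(0,x_0)+\EE\int_0^T\big[\tfrac12(u-p_+)^2+u\,p_-\big]dt ,
\]
and the feedback $p_+$ is the unique optimal schedule.
\end{lemma}

\begin{proof}
Let $u$ have finite cost, and let $\sigma=\sigma_j=\min(\tau_j,j,T)$. For $t\ge\sigma$, put $Y(t)=G_{i(t)}(t,X(t))$, where $i(t)=(k-N(t)+N(\sigma))_+$. This process is bounded. While $i(t)=i\ge1$, the drift of $Y+\int\ell$ is
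\[
\tfrac12u^2+\tfrac12(G_i-PG_{i-1})_+^2-u\,(G_i-PG_{i-1})\ge0,
\]
and afterwards it is $\ell\ge0$. If $T<\infty$, then $Y(T)\le\phi(X(T))$. If $T=\infty$, then $Y$ eventually vanishes: without further reviews $f\to1$, so finite cost forces $N(\infty)=\infty$. In both cases, $G_k(\sigma,X(\sigma))$ is at most the conditional expected cost after $\sigma$. Letting $k\to\infty$, the same holds for $G$.

Dynkin's formula gives
\begin{equation}\label{eq:stopped}
\EE\Big[\int_0^{\sigma_j}\ell\,dt+G(\sigma_j,X(\sigma_j))\Big]=G(0,x_0)+\EE\int_0^{\sigma_j}\big[\tfrac12(u-p_+)^2+u\,p_-\big]dt .
\end{equation}
By the first paragraph, the left side is at most the cost of $u$. By Fatou's lemma, its lower limit as $j\to\infty$ is at least that cost. This proves the identity.

The feedback $p_+$ is bounded for each fixed $n$, so it defines a process up to $\sup_j\tau_j$. For this process, Eq.~\ref{eq:stopped} gives $\EE\int_0^{\sigma_j}\ell\le G(0,x_0)$. Hence $\EE N(t\wedge\sigma_j)\le\sqrt{2t\,G(0,x_0)}$, and reviews do not accumulate. By Eq.~\ref{eq:stopped} and Fatou's lemma, the cost of $p_+$ is finite. The identity now shows that it is the unique optimum.
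\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{pro:alg}}\label{app:main}
\xhdr{Step 1: existence of $V$}
By Eq.~\ref{eq:JW}, the map $W\mapsto J[W]$ preserves order. Since $A(z)$ and $\pi(z)$ are nondecreasing in $n$, the operator $\Tc$ maps nondecreasing functions to nondecreasing functions.

Test Eq.~\ref{eq:JW} at $s=0$ with the constant intensity $\lambda=\lambda_0w(n)$. From $f\le\omega ns$ and $n^2\le w^4$, we get
\[
A\le\frac\lambda2+\frac{\omega^2n^2}{\lambda^3}\le\frac{1-\sqrt a}2\,Bw,\qquad
\pi\le\frac{\omega n}{\lambda}\le\frac{1-\sqrt a}{2b}.
\]
As $w(an)\le\sqrt a\,w(n)$ and $w(bn)\le b\,w(n)$, it follows that $\Tc(Bw)\le Bw$. Hence $V_k=\Tc^k0$ increases to a nondecreasing limit $V\le Bw$. Continuity of $U$ in $\Delta$ gives $J[V_k]\uparrow J[V]=J$ and $V=\Tc V$.

\xhdr{Step 2: optimality}
Test Eq.~\ref{eq:JW} at $(s,n)$ with the constant intensity $\lambda=f(s,n)+\sqrt n$. Since $f(s+r,n)\le f(s,n)+\omega nr$,
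\begin{equation}\label{eq:Jupper}
J\le\frac\lambda2+\frac{f^2}{\lambda}+\frac{2\omega^2n^2}{\lambda^3}+V(bn)\le C\,(f+w(n)).
\end{equation}
By Eq.~\ref{eq:hjbW}, Lemma~\ref{lem:verify} applies with $T=\infty$, $G_{k+1}=J[V_k]$ and $G=J$. Here $p=u^*>f$. This proves (a) for $\Cc_\infty$. If a schedule $u$ on $(0,T]$ is continued by $u^*$, its total cost is $\Cc_T^J(u)$. This proves (a) for finite $T$.

\xhdr{Step 3: a linear lower bound}
Let $A^*(n)$ and $\pi^*(n)$ be the values of $A$ and $\pi$ at the minimizer defining $\Tc V(n)$. Put $\Kc g(n)=(1-\pi^*(n))g(an)+\pi^*(n)g(bn)$. Then $V=A^*+\Kc V$, while $\Tc W\le A^*+\Kc W$ for every nondecreasing $W\ge0$. By induction,
\begin{equation}\label{eq:compare}
\Tc^kW\le V+\Kc^k(W-V).
\end{equation}
Taking $W=0$ shows that $\Kc^kV\le V-V_k\to0$ pointwise.

Let $\beta>0$. For $\varepsilon\in(0,1]$ and $L\in(0,\infty]$, put $g_L(n)=\varepsilon n/(1+n/L)$. We claim that there is $\varepsilon_0>0$ such that
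\begin{equation}\label{eq:sub}
\Tc g_L(n)\ge\tfrac12\big(g_L(n)+g_L(bn)\big)\qquad\text{for all }n,\ L\text{ and }\varepsilon\le\varepsilon_0 .
\end{equation}
Choose $n_1$ so that $(1+bn)e^{-nH(1)}\le1$ for all $n\ge n_1$. For $n\le n_1$ and small $\varepsilon$, Eq.~\ref{eq:Alower} gives $\Tc g_L(n)\ge\varepsilon bn\ge g_L(bn)$. For $n\ge n_1$, let $\Delta=g_L(bn)-g_L(an)$. A direct computation gives
\[
\Delta\le\varepsilon bn,\qquad \Delta\le\frac{b-a}{a\beta}\big(g_L(bn)-g_L(n)\big).
\]
By the first bound and the choice of $n_1$, we have $\Delta m\le f$ at all ages $s\ge1$. With $y$ and $U$ as in Lemma~\ref{lem:interval},
\[
g_L(bn)-\Tc g_L(n)=\int_0^\infty y^2\big(\Delta mU-\tfrac12U^2-\tfrac12f^2\big)
\le\frac12\int_0^\infty(\Delta^2m^2-f^2)_+\le\frac{\Delta^2}{4\omega_0n}.
\]
Multiplying the two bounds on $\Delta$ proves Eq.~\ref{eq:sub} for small $\varepsilon$.

For finite $L$, Eq.~\ref{eq:Alower} gives $g_L\le C_LV$. By Eqs.~\ref{eq:sub} and~\ref{eq:compare}, $g_L\le\Tc^kg_L\le V+C_L\Kc^kV\to V$. Letting $L\to\infty$ yields $V(n)\ge\varepsilon_0n$. If $\beta=0$, then $V(n)\ge cn$ on $(0,n_0]$ directly from Eq.~\ref{eq:Alower}. In both cases,
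\begin{equation}\label{eq:Jlower}
J\ge u^*+V(an)\ge f+cn .
\end{equation}

\xhdr{Step 4: geometric decay}
If $\beta>0$, let $Y=V-\varepsilon n$ with $\varepsilon=\varepsilon_0/2$. Equation~\ref{eq:sub} with $L=\infty$ gives $A^*+\varepsilon\Kc n\ge(1+\beta/2)\varepsilon n$, so $\Kc Y\le Y-cn$. If $\beta=0$, let $Y=V$; the same inequality follows from Eq.~\ref{eq:Alower}. In both cases, $cn\le Y\le Bw$.

By Eq.~\ref{eq:piA}, $\pi^*\le\min(1,V)\le C\sqrt n$. Hence $\Kc\sqrt n\le\sqrt{an}+Cn$. For small $\delta>0$, the function $Z=Y+\delta\sqrt n$ therefore satisfies $\Kc Z\le Z-cw$ and $cw\le Z\le Cw$. So $\Kc Z\le\rho Z$ for some $\rho<1$, and
\begin{equation}\label{eq:geometric}
\Kc^kw\le C\rho^kw .
\end{equation}

\xhdr{Step 5: uniqueness and the algorithm}
Let $W$ be a nondecreasing solution with $0\le W\le C'w$. Then $V_k\le\Tc^kW=W\le V+C'\Kc^kw$ by Eq.~\ref{eq:compare}. Equation~\ref{eq:geometric} gives $W=V$.

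Next, put $W_k=\Tc^k(Bw)$. In the same way, $V\le W_k\le V+C\rho^kw$. Also $\Tc W_k\le W_k$ by Step 1. In each interval, \retain{} uses the minimizer defining $J[W_k]$. By induction on $j$, its expected loss over $j$ intervals from a state $(0,n)$ is at most $W_k(n)$. Its total cost from $x_0$ is therefore at most $J[W_k](x_0)\le J(x_0)+C\rho^kw(bn_0)$. As in Lemma~\ref{lem:verify}, this bound also excludes accumulation of reviews. Each review takes $O(k^2)$ evaluations of $U$. This proves Proposition~\ref{pro:alg}.

\xhdr{Step 6: the closed form}
Let $H(s)=s$, $\Delta\ge0$ and $\kappa=(1+\Delta)/2$. Substituting $y=g\exp(-\frac12\int_0^sf)$ in Eq.~\ref{eq:linear} gives $g''-fg'=\kappa f'g$. Put $\zeta=m/n$, so that $\zeta'=-n\zeta$, $f=1-n\zeta$ and $f'=n^2\zeta$. The equation becomes Kummer's equation
\[
\zeta g_{\zeta\zeta}+(1+1/n-\zeta)\,g_\zeta-\kappa g=0 .
\]
Its solution $g=M(\kappa,1+1/n,\zeta)$ is positive and bounded on $[0,1/n]$. After normalization, it therefore gives the bounded solution $y$. Thus $U=f-2g'/g=f+2m\,g_\zeta/g$. Since $\partial_\zeta M(\kappa,\mu,\zeta)=\frac\kappa\mu M(\kappa+1,\mu+1,\zeta)$, this is Eq.~\ref{eq:kummer}. \qed

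\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\xhdr{Step 1: existence and uniqueness}
Put $G_0=0$. Given $G_k$, the first equation in Eq.~\ref{eq:hjb} is, along each line, a scalar differential equation for $G_{k+1}$. It is locally Lipschitz in the unknown and has bounded measurable coefficients. Solve it backwards from the value $\phi$ at time $T$. By comparison and induction, the solution exists on the whole window and satisfies
\[
0\le G_k\le G_{k+1}\le\sup_s\phi(s,n)+T/2 .
\]
It is Borel by Picard iteration. By dominated convergence in the integrated equation, the limit $G$ satisfies the second equation in Eq.~\ref{eq:hjb}. Lemma~\ref{lem:verify}, applied from any starting time and state, shows that $G=J^\phi$ and that $u^\phi$ is the unique optimum.

\xhdr{Step 2: an occupation bound}
Every schedule satisfies
\begin{equation}\label{eq:occupation}
\EE\int_0^T\big(f^2+(n\wedge1)^2\big)dt\le C\Big(1+\EE\int_0^T\ell\,dt\Big).
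\end{equation}
To see this, apply Dynkin's formula to $f$ up to $T\wedge\tau_k$ and let $k\to\infty$. Since $Pf=0$ and $uf\le\ell$, we get $\EE\int_0^Tf'\le1+\EE\int_0^T\ell$. It remains to check that $(n\wedge1)^2\le C(f^2+f')$. If $s\ge1$ or $f\ge\frac12$, then $f\ge c(n\wedge1)$. Otherwise $f'\ge\omega_0n/2$.

\xhdr{Step 3: the variance of a review}
In this step and the next, $\beta>0$ and $\Delta=\Delta_V(n)$. We claim that
\begin{equation}\label{eq:mfD}
mf\Delta\le Cu^*\qquad\text{in every state.}
\end{equation}
If $m\Delta\le1$, this follows from $u^*>f$. Otherwise $1<\Delta\le Bb\,w(n)$, so $n\ge c$ and $\Delta\le Cn$. Moreover, $H(s)=\log(1/m)/n\le(\log\Delta)/n\le C$. Thus $[s,s+1/n]$ lies in a fixed compact interval, on which $H'$ is bounded below, and so $\int_s^{s+1/n}f'\ge cm$. Let $z$ be the minimizer in Eq.~\ref{eq:var}. If $z(s+1/n)\le\frac12$, then $u^*\ge\int2z'^2\ge n/2\ge c\Delta$. If not, then $u^*\ge\Delta\int f'z^2\ge cm\Delta$. This proves Eq.~\ref{eq:mfD}.

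Fix a state. Let $v=1+J$, and let $\tilde v$ be the random value of $1+J$ just after a review in that state. By Eqs.~\ref{eq:Jupper} and~\ref{eq:Jlower}, both are comparable to $1+n$. So $R^{-1}\le\tilde v/v\le R$ for a constant $R\ge1$. Using $u^*\le v$, $\Delta\le Rv$ and Eq.~\ref{eq:mfD},
\begin{equation}\label{eq:moments}
\EE[v-\tilde v]=u^*,\qquad \EE(v-\tilde v)^2=(u^*)^2+mf\Delta^2\le Cvu^* .
\end{equation}

\xhdr{Step 4: a bounded subsolution}
For $L\ge1$ and $\gamma_0\in(0,1]$, put
\[
\psi(v)=(v^{-\gamma_0}+L^{-\gamma_0})^{-1/\gamma_0},\qquad \Psi=\psi(1+J)-\psi(1).
\]
With $r=(v/L)^{\gamma_0}$ and $\theta=r/(1+r)$, the derivatives of $\psi$ are
\[
\dot\psi=(1+r)^{-1-1/\gamma_0}\in(0,1),\qquad \ddot\psi=-(1+\gamma_0)\,\theta\,\dot\psi/v .
\]
In particular,
\begin{equation}\label{eq:Psi}
0\le\Psi\le\min(J,L),\qquad \Psi(x_0)\ge J(x_0)-C_{x_0,\gamma_0}L^{-\gamma_0}.
\end{equation}
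On $[v/R,Rv]$, the quantities $\theta$, $\dot\psi$ and $1/v$ exceed their values at $v$ by factors of at most $R$, $R^2$ and $R$. Hence $|\ddot\psi|\le2R^4\theta\dot\psi/v$ there, with the right side evaluated at $v$. Taylor's formula and Eq.~\ref{eq:moments} give
\[
\Psi-P\Psi\le\dot\psi\,u^*(1+C_1\theta),
\]
where $C_1$ does not depend on $L$, $\gamma_0$ or the state. On the other hand,
\[
\dot\psi^{-1/2}\ge1+\tfrac12\log(1/\dot\psi)\ge1+\theta/(2\gamma_0).
\]
Fix $\gamma_0=\min(1,1/(2C_1))$. Then $\Psi-P\Psi\le\dot\psi^{1/2}u^*$. By Eq.~\ref{eq:hjbW}, $\Dc\Psi=\frac12\dot\psi\,((u^*)^2-f^2)$. Therefore, for every $u\ge0$,
\begin{equation}\label{eq:drift}
\ell+\Dc\Psi+u(P\Psi-\Psi)\ge\tfrac12(1-\dot\psi)f^2+\tfrac12\big(u-\dot\psi^{1/2}u^*\big)^2\ge0 .
\end{equation}

\xhdr{Step 5: a lower bound for every schedule}
We claim that, for $T\ge1$,
\begin{equation}\label{eq:lowerT}
\EE\int_0^T\ell\,dt\ge J(x_0)-C_{x_0}T^{-\gamma_0/8}.
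\end{equation}
We may assume that the left side is at most $J(x_0)$. First let $\beta>0$. Since $\Psi$ is bounded, Eq.~\ref{eq:drift} and Dynkin's formula give
\[
\EE\int_0^T\ell\,dt\ge\Psi(x_0)-\EE\Psi(X(t))\qquad\text{for all }t\le T .
\]
By Eqs.~\ref{eq:Jupper} and~\ref{eq:Psi}, $\Psi^4\le CL^4(f^2+(n\wedge1)^2)$. By Eq.~\ref{eq:occupation} and Jensen's inequality, some $t\le T$ has $\EE\Psi(X(t))\le C_{x_0}LT^{-1/4}$. Taking $L=T^{1/8}$ proves Eq.~\ref{eq:lowerT}.

If $\beta=0$, then $J$ is bounded on $n\le n_0$. The same argument applies with $\Psi=J$ and $L=1+\sup J$, since the drift is then $\frac12(u-u^*)^2$. It gives Eq.~\ref{eq:lowerT} with $\gamma_0=1$.

\xhdr{Step 6: conclusion}
Under $u^*$, Theorem~\ref{thm:main} and Eq.~\ref{eq:lowerT} give
\[
\EE J(X(T))=J(x_0)-\EE\int_0^T\ell\,dt\le C_{x_0}T^{-\gamma_0/8}.
\]
By Eq.~\ref{eq:Jlower}, a regular penalty is at most a constant times $J^\eta+J$. Put $\gamma=\eta\gamma_0/8$. Jensen's inequality gives $\EE\phi(X(T))\le C_{x_0}T^{-\gamma}$ under $u^*$. Since $\phi\ge0$,
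\[
J(x_0)-C_{x_0}T^{-\gamma}\le J^\phi(0,x_0)\le\Cc_T^\phi(u^*)\le J(x_0)+C_{x_0}T^{-\gamma}.
\]
The value $J^\phi(t,x)$ is the optimal cost from $x$ on a window of length $T-t$, so both cost bounds follow. Finally, $u^\phi=(J^\phi-PJ^\phi)_+$ and $u^*=(J-PJ)_+$. Applying the cost bound at $x$, $(0,an)$ and $(0,bn)$ gives the bound on the intensities. \qed

\section{Proof of Theorem~\ref{thm:memorize}}\label{app:memorize}
\xhdr{Part (a), sufficiency}
Put $\xi=\phi(X(T))+F(T)$. Fix the number $k$ of reviews in $(0,T]$ and their outcomes. Under any schedule, the law of the review times on this event is absolutely continuous, because reviews have an intensity. Under $\uM$, its density is positive on $0<\tau_1<\dots<\tau_k<T$, and the event $N(T)=0$ has positive probability. So if $\xi$ is almost surely constant under $\uM$, it equals the same constant under every schedule. Proposition~\ref{pro:square} then shows that $\uM$ is optimal.

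\xhdr{Part (a), necessity}
Suppose that $\uM$ is optimal, and take expectations under its law. Let $\mathcal H_k$ record the times and outcomes of the first $k$ reviews, and put $\vartheta=\tau_{k+1}\wedge T$. Let $g$ be a bounded function of $(\mathcal H_k,\vartheta)$ with $\EE[g\mid\mathcal H_k]=0$. For small $|\varepsilon|$, multiply the law of the process by $1+\varepsilon g$. This changes only the conditional law of $\tau_{k+1}$ given $\mathcal H_k$. Its hazard at a time $t<T$ becomes
\[
f\cdot\frac{1+\varepsilon g(\mathcal H_k,t)}{1+\varepsilon\,\EE[g\mid\mathcal H_k,\vartheta>t]}=f+O(\varepsilon),
\]
uniformly. The new law is thus that of a schedule. By Proposition~\ref{pro:square}, its cost is $\EE\xi+\varepsilon\EE[\xi g]+O(\varepsilon^2)$. Optimality forces $\EE[\xi g]=0$ for all such $g$, and hence
\begin{equation}\label{eq:indifferent}
\EE[\xi\mid\mathcal H_k,\vartheta]=\EE[\xi\mid\mathcal H_k]\qquad(k\ge0).
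\end{equation}

Suppose that the first $k=i+j\ge1$ reviews contain $i$ successes and $j$ lapses, and that $\tau_k=\sigma<T$. By the Markov property, $\EE[\xi\mid\mathcal H_k]$ is then a function $v_{i,j}(\sigma)$, finite for almost every $\sigma$. Write $f_{i,j}=f(\cdot,n_0a^ib^j)$. Since all the densities are positive, Eq.~\ref{eq:indifferent} gives
\[
v_{i,j}(\sigma)=\big(1-f_{i,j}(t-\sigma)\big)v_{i+1,j}(t)+f_{i,j}(t-\sigma)\,v_{i,j+1}(t)
\]
for almost all $0<\sigma<t<T$. By Fubini's theorem, there are values of $t$ arbitrarily close to $T$ for which this holds for almost all $\sigma<t$. So each $v_{i,j}$ has a continuous version on $(0,T)$. For these versions, the equation holds for all $\sigma<t$. Letting $t\downarrow\sigma$ gives $v_{i,j}=v_{i+1,j}=:v_j$. Hence, for every $i\ge1$,
\[
v_j(\sigma)-v_j(t)=f_{i,j}(t-\sigma)\big(v_{j+1}(t)-v_j(t)\big).
\]
As $i\to\infty$, $f_{i,j}\to0$, so $v_j$ is constant. Since $f_{i,j}(t-\sigma)>0$, it follows that $v_{j+1}=v_j$. Call the common value $v$. Equation~\ref{eq:indifferent} with $k=0$, on the event $\tau_1<T$, gives $\EE\xi=v$ as well. On the event $\tau_k<T<\tau_{k+1}$, the variable $\xi$ is determined by $(\mathcal H_k,\vartheta)$, so Eq.~\ref{eq:indifferent} gives $\xi=v$ there. With $\tau_0=0$, these events cover almost every outcome.

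For the last assertion, let $j\ge1$ and choose $i\ge0$ with $a<a^ib^j\le1$. With positive probability, the window contains exactly $i$ successes and $j$ lapses. If $\xi=v$ almost surely, then $\phi$ takes the value $v-j$ on $[0,T]\times[an_0,n_0]$. So $\phi$ is unbounded below on this compact set.

\xhdr{Part (b)}
Condition on the past at time $0$ or at a review, and let $n$ be the current forgetting rate. The next review comes within time $r$ with probability at most $1-e^{-\bar ur}$. If it comes later, it succeeds with probability at most $m(r,n)$. So the probability that it fails or never occurs is at least $e^{-\bar ur}f(r,n)$.

After $k$ lapses and no success, $n=n_k=b^kn_0$. Taking $r=n_k^{-1/2}$, the probability that no review ever succeeds is at least
\[
p_0=\prod_{k\ge0}e^{-\bar u/\sqrt{n_k}}\,f(n_k^{-1/2},n_k).
\]
All factors are positive, and $f(n_k^{-1/2},n_k)\ge1-e^{-\omega_0\sqrt{n_k}}$ once $n_k\ge1$. Since $b>1$, we get $p_0>0$. On this event $n(t)\ge n_0$ for all $t$. Equation~\ref{eq:occupation} then gives $p_0(n_0\wedge1)^2T\le C(1+\EE\int_0^T\ell\,dt)$.

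\xhdr{Part (c)}
The cost is $J(x_0)$ by Theorem~\ref{thm:main}, and $\EE F(\infty)=\EE\int_0^\infty u^*f\,dt\le J(x_0)$. The process $J(X(t))$ is the conditional expectation of $\int_t^\infty\ell$. It is therefore a nonnegative supermartingale whose mean tends to $0$, and so it tends to $0$ almost surely. By Eq.~\ref{eq:Jlower}, $f\to0$ and $n\to0$. \qed

\section{Proof of Proposition~\ref{pro:asymptotics}}\label{app:asymptotics}
\xhdr{Part (a)}
Put $\widetilde U_n(r)=n^{-1/2}U(r/\sqrt n;n,0)$. It satisfies Eqs.~\ref{eq:riccati} and~\ref{eq:var} with $Q(r)=(1-e^{-\sqrt n\,r})^2/(2n)$, which increases to $r^2/2$ as $n\downarrow0$. By Eq.~\ref{eq:var}, $\widetilde U_n$ increases as $n\downarrow0$, and an exponential test function shows that it stays locally bounded. Its limit $\widetilde U\ge0$ solves $\widetilde U'=\frac12(\widetilde U^2-r^2)$ on $[0,\infty)$.

Therefore $\exp(-\frac12\int_0^r\widetilde U)$ is a bounded solution of $4y''=r^2y$. It is a multiple of the parabolic cylinder function $D_{-1/2}$, for which $-D_{-1/2}'(0)/D_{-1/2}(0)=\sqrt2\,\Gamma(3/4)/\Gamma(1/4)$~\cite[\S12.2]{nist}. Thus $U(0;n,0)\sim r_0\sqrt n$. By Eq.~\ref{eq:piA},
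\[
U(0;n,0)\le U(0;n,\Delta)\le(1+\Delta)\,U(0;n,0).
\]
Since $\Delta_V(n)\to0$, we get $u^*(0,n)\sim r_0\sqrt n$. Iterating Eq.~\ref{eq:V} gives $V(n)=\sum_{k\ge0}u^*(0,a^kn)\sim r_0\sqrt n/(1-\sqrt a)$.

\xhdr{Part (b)}
Put $\Lambda(x)=2I_1(x)/(xI_0(x))$. We have $I_0(x)=\prod_k(1+x^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of order zero~\cite[\S10.21]{nist}. Hence $\Lambda(x)=\sum_k4/(x^2+j_k^2)$ decreases strictly from $1$ to $0$, and $\chi$ is well defined.

Let $n\to\infty$ with $m$ fixed and $\Delta/n\to\delta>0$. The two Kummer series in Eq.~\ref{eq:kummer} converge term by term to $2I_1(x)/x$ and $I_0(x)$, where $x=\sqrt{2\delta m}$. Their $j$-th terms are at most $C^j/j!$, so dominated convergence gives
\begin{equation}\label{eq:bessel}
U/n\to\delta m\,\Lambda(\sqrt{2\delta m}).
\end{equation}

Let $\underline v$ and $\overline v$ be the lower and upper limits of $V(n)/n$. By Appendix~\ref{app:main}, $0<\underline v\le\overline v<\infty$. For $v>\overline v$ and large $n$, Eq.~\ref{eq:JW} gives $V(n)\le avn+U(0;n,(b-a)vn)$. Divide by $n$, use Eq.~\ref{eq:bessel} and let $v\downarrow\overline v$. Together with the same argument for $v\uparrow\underline v$, this yields
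\[
\Lambda\big(\sqrt{2(\alpha+\beta)\overline v}\,\big)\ge\frac{\alpha}{\alpha+\beta}\ge\Lambda\big(\sqrt{2(\alpha+\beta)\underline v}\,\big).
\]
As $\Lambda$ is strictly decreasing, $\underline v=\overline v=\chi^2/(2(\alpha+\beta))$. Therefore $\Delta_V(n)/n\to\chi^2/2$, and Eq.~\ref{eq:bessel} gives the formula for $u^*$. \qed

\end{document}
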